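# Detection Boundaries of Two-Sample Thresholding Tests without Extreme Value Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Li and Zhong (2014) gave the detection boundary of a two-sample test that transforms the data by a precision matrix and then thresholds at many levels. We give a shorter proof in their setting of sub-Gaussian, geometrically mixing data with randomly placed signals, for nonrandom normalizing functions of the order they prescribe. The proof needs no Gumbel limit, and no variance formula or central limit theorem under the alternative. For a known precision matrix, all assertions of their theorem are recovered. For an estimated one, all are recovered except the vanishing of the type I error, which we show to be false as stated. It becomes true when the lowest thresholding level is raised by $O(\log\log p/\log p)$, where $p$ is the dimension.

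## 1. Introduction

When two high dimensional populations differ in few coordinates, and only slightly there, a test is judged by its detection boundary. Consider independent IID samples $X_{i1},\dots,X_{in_i}$ in $\mathbb R^p$ with means $\mu_i$ and covariances $\Sigma_i$, $i=1,2$. Put $n=n_1n_2/(n_1+n_2)$ and $\delta=\mu_1-\mu_2$. The hypotheses are
$$H_0:\delta=0\quad\text{versus}\quad H_1:\ \delta\text{ has }\lfloor p^{1-\beta}\rfloor\text{ nonzero entries, each }\pm\sqrt{2r\log p/n}.\tag{1.1}$$

For white Gaussian noise, Ingster (1997) found the smallest detectable $r$, and Donoho and Jin (2004) showed that higher criticism attains it. Hall and Jin (2010) lowered the boundary by exploiting known correlation. Delaigle, Hall and Jin (2011) obtained a modified boundary for non-Gaussian samples of limited size. Zhong, Chen and Xu (2013) treated $L_2$ thresholding under dependence.

Chen, Li and Zhong (2014), henceforth CLZ, combined thresholding with transformation by a known or estimated precision matrix. Their main result, Theorem 6, bounds the detection boundary of the combined test from both sides. A later journal version is Chen, Li and Zhong (2019); our comparisons and numbering refer to the 2014 paper. Its proof uses expansions of means and covariances under both hypotheses, central limit theorems, and a four-case power analysis. It also uses Gumbel limits under both hypotheses, for which it refers to Zhong et al. (2013).

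We instead build both hypotheses on the same noise. The two statistics then differ essentially by a count of exceedances near the signals, and the mean of that count gives the boundary. Below the boundary the difference is polynomially small. It remains to know that the null statistic rarely falls that close to the critical value, and this needs no knowledge of its limit law or correlation structure.

The coupling, with the exponent (A.5) below, was used by Donoho and Kipnis (2021) for higher criticism with independent $P$-values. Replacing an extreme value limit by Gaussian approximation and anti-concentration is an idea of Chernozhukov, Chetverikov and Kato (2014). Qiu (2025) uses Gaussian approximation to derive limit laws of multi-level thresholding statistics. Our contribution is to combine these ideas under the conditions of CLZ and to control the estimated transformation directly.

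Section 2 introduces the statistics. Section 3 states the detection boundary theorem and the correction it needs, and Section 4 discusses the result. The proofs are in the Appendix.

## 2. Thresholding with Data Transformation

Throughout, $c$ and $C$ are positive constants and $L$ is a factor of the form $C(\log p)^C$. All three may change between occurrences. We use the conditions of CLZ, with constants uniform in $n$, $p$ and the coordinate.

**(C1)**: $n,p\to\infty$, $\log p=o(n^{1/3})$ and $n_1/(n_1+n_2)\to\kappa\in(0,1)$.

**(C2)**: The coordinates of the noise $X_{ij}-\mu_i$ have bounded sub-Gaussian norms.

**(C3)**: The coordinates of each observation are $\alpha$-mixing with $\alpha_X(k)\le Ce^{-ck}$.

**(C4)**: The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[\epsilon_0,1/\epsilon_0]$, where $\epsilon_0>0$.

**(C5)**: In (1.1), $1/2\le\beta<1$ and the support $S$ of $\delta$ is uniformly distributed. The noise is independent of $\delta$ and has the same law under both hypotheses.

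CLZ also ask that the covariances decay like $|k-l|^{-\nu-1}$ for some $\nu>0$. This follows from (C2) and (C3).

Let $\Omega=(\omega_{kl})=\{(1-\kappa)\Sigma_1+\kappa\Sigma_2\}^{-1}$, and fix a small $\eta>0$. The transformed vector $T$ and the range $\mathcal I$ of thresholding levels are defined in two cases.

*Case (a): $\Omega$ known.* Let $\tau\to\infty$ with $\tau\le L$, as in Lemma 6 of CLZ. Put $T=\sqrt nB(\bar X_1-\bar X_2)$. Here $B$ is the banded matrix $\{\omega_{kl}I(|k-l|\le\tau)\}$, with rows scaled so that each $T_k$ has null variance one. Take $\mathcal I=(0,1-\eta)$.

*Case (b): $\Omega$ unknown.* Let $p=n^{1/\theta}$ with $0<\theta<1$, and let $\log^2p\le\tau\le n^{1/2-c}$. This includes the bandwidth $\tau\asymp(n/\log p)^{1/(2\nu+2)}$ of CLZ for every $\nu>0$. Put $\hat\Sigma=(n/n_1)S_1+(n/n_2)S_2$, where $S_i$ is the sample covariance with divisor $n_i$. With $I_j=[j-\tau,j]\cap[1,p]$, define
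$$\hat u_j=(\hat\Sigma_{I_j})^{-1}e_j,\qquad \hat\Omega=\sum_{j=1}^p\hat u_j\hat u_j^T/\hat u_{jj},\qquad \hat B=\operatorname{diag}(\hat\omega_{kk})^{-1/2}\hat\Omega ,$$
where inverses of principal submatrices are padded with zeros. Thus $\hat\Omega$ is the banded Cholesky estimator of Bickel and Levina (2008) used by CLZ, computed from centered samples. Put $T=\sqrt n\hat B(\bar X_1-\bar X_2)$, with $T_k=0$ if some $\hat\Sigma_{I_j}$ with $k\in I_j$ is singular. Take $\mathcal I=(1-\theta+\eta_p,1-\eta)$ with $0\le\eta_p\to0$. CLZ take $\eta_p=0$.

For a level $s$, write $t=\sqrt{2s\log p}$ and $v=v(s)=p^{(1-s)/2}$. The thresholding statistic is
$$J(s)=\sum_{k=1}^p(T_k^2-1)I(|T_k|>t).$$
Let $\mu_0(s)$ and $\sigma_0(s)$ be its null mean and standard deviation when the known $\Omega$ is used. With $\phi$ the standard normal density, the explicit approximations of CLZ are
$$\tilde\mu(s)=2pt\phi(t),\qquad\tilde\sigma^2(s)=2p(t^3+t)\phi(t).$$
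The following is all we need about the null distribution.

**Theorem 1.** Assume (C1)–(C4) and $H_0$, in case (a) or (b), and fix $A>0$. There exist a nonrandom function $\mu_*$, a partition of $\mathcal I$ into $K\le L$ intervals $\mathcal I_a$ on each of which $v$ varies by at most a factor 2, and a centered Gaussian vector $(\Gamma_1,\dots,\Gamma_K)$, such that with probability tending to one
$$|J(s)-\mu_*(s)-\Gamma_a|\le v(\log p)^{-A}\quad\text{for all }a\text{ and all }s\in\mathcal I_a .$$
The function $\mu_*$ does not depend on $A$. Uniformly in $a$ and $s\in\mathcal I_a$:

- in case (a), $\mu_*=\mu_0$ and $|\operatorname{sd}(\Gamma_a)-\sigma_0|\le v(\log p)^{-A}$;
- in case (b), $\mu_*=\tilde\mu+O(Lv^2n^{-1/2})$ and $\operatorname{sd}(\Gamma_a)\sim\tilde\sigma$.

## 3. Multi-Level Thresholding

The test of nominal level $\alpha$ rejects $H_0$ when
$$M=\sup_{s\in\mathcal I}\frac{J(s)-\hat\mu(s)}{\hat\sigma(s)}\ \ge\ G_\alpha=\frac{q_\alpha+2\log\log p+\frac12\log\log\log p+c_*}{(2\log\log p)^{1/2}}.\tag{3.1}$$
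Here $q_\alpha$ is the upper $\alpha$ quantile of the Gumbel law, and $c_*$ is a constant depending on $\eta$ and $\theta$. CLZ introduce multi-level statistics as suprema in their (3.1), and then identify them with maxima over the observed levels $T_k^2/(2\log p)$. We work with the supremum.

Only two properties of $G_\alpha$ matter. It tends to infinity if $\alpha\le1/2$, and it equals $(\log p)^{2\epsilon+o(1)}$ if $\alpha=\bar\Phi\{(\log p)^\epsilon\}$, where $\bar\Phi=1-\Phi$.

**(C6)**: The functions $\hat\mu$ and $\hat\sigma$ are nonrandom, and uniformly on $\mathcal I$:

- in case (a), $|\hat\mu-\mu_0|+\sigma_0=O(\hat\sigma)$ and $v/L\le\hat\sigma\le Lv$;
- in case (b), $\hat\mu=\tilde\mu+O(\tilde\sigma+Lv^2n^{-1/2})$ and $\hat\sigma\asymp\tilde\sigma$.

The explicit normalizers of CLZ are nonrandom, and their condition (2.16) asks that $\hat\mu-\mu_0=o(\sigma_0)$ and $\hat\sigma/\sigma_0\to1$. Our bounds on $\hat\sigma$ record the order given by their variance formula. In case (a) these bounds follow from (2.16) and Lemma 3 when $s$ is bounded away from zero; near zero we assume them. In case (b) the centering may be any function within $O(\tilde\sigma)$ of $\tilde\mu$ or of $\mu_0$, by (T2) below.

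Let $\underline\omega=\liminf_p\min_k\omega_{kk}$ and $\bar\omega=\limsup_p\max_k\omega_{kk}$, and define
$$\varrho_\theta(\beta)=\begin{cases}(\sqrt{1-\theta}-\sqrt{1-\beta-\theta/2})^2,&1/2\le\beta\le(3-\theta)/4,\\ \beta-1/2,&(3-\theta)/4\le\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$
In case (a) put $\theta=1$, so that $\varrho_\theta$ is Ingster's boundary.

**Theorem 2.** Assume (C1)–(C6), in case (a) or (b).

(i) If $r<\varrho_\theta(\beta)/\bar\omega$, the sum of the two error probabilities of (3.1) tends to 1 for every sequence of levels $\alpha\le1/2$.

(ii) Let $\alpha=\bar\Phi\{(\log p)^\epsilon\}$ with any $\epsilon>0$. If $r>\varrho_\theta(\beta)/\underline\omega$ and $\eta$ is small enough, the type II error tends to 0.

(iii) At the levels in (ii), the type I error tends to 0 in case (a). In case (b) there is a constant $C_0$ such that it tends to 0 under any one of the conditions
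$$\eta_p\ge C_0\frac{\log\log p}{\log p},\qquad \epsilon>C_0,\qquad \hat\mu-\mu_*=O(\tilde\sigma).$$

Apart from the proviso for case (b) in (iii), this contains the assertions of Theorem 6 of CLZ. Part (i) is stronger, since it allows fixed levels. The proviso cannot simply be removed.

**Proposition 1.** Let $n_1=n_2$, $p=n^2$ and $\tau\asymp(n/\log p)^{1/100}$, and let all noise coordinates be independent symmetric signs. In case (b), take $\eta_p=0$, $\hat\mu=\mu_0$ and $\hat\sigma=\sigma_0$, so that (2.16) of CLZ holds exactly. If $\alpha=\bar\Phi\{(\log p)^\epsilon\}$ with $\epsilon<1/8$, the type I error tends to 1. This remains true if $M$ is maximized only over the observed levels.

## 4. Discussion

For known $\Omega$, the whole proof consists of Sections A.1, A.3 and A.4. With unit variances and $B=I$, the same argument proves Theorem 3 of CLZ for their untransformed statistic (2.12), under (C6).

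Section A.2 is needed only for an estimated $\Omega$. At the corresponding point, CLZ bound the absolute row sums of $\hat\Omega-\Omega$ at nearly the rate $n^{-1/2}$. That rate is unavailable for a polynomial bandwidth, because a row contains about $2\tau$ errors of size $n^{-1/2}$. Lemma 4 supplies the missing cancellation.

One question is left open. We do not know whether (iii) holds in case (b) with $\eta_p=0$, arbitrarily small $\epsilon$ and the particular centering $\tilde\mu$.

## Appendix: Technical Details

A quantity is *negligible* if it is $O(p^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Such bounds are uniform in indices and levels, so polynomially many of these events may be intersected.

Besides Bernstein's inequality and the Berry–Esseen theorem, we use four general results.

**(T1)** For variables measurable with respect to two $\sigma$-fields with mixing coefficient $a$, $|\operatorname{Cov}(Y,Y')|$ is at most $4a\|Y\|_\infty\|Y'\|_\infty$, and at most $Ca^{1/2}\|Y\|_4\|Y'\|_4$ (Doukhan, 1994, Section 1.2). Mixing coefficients are subadditive over independent pairs of $\sigma$-fields (Bradley, 2005, Theorem 5.1).

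**(T2)** (Cramér.) Let $Y$ have variance one and be a sum of $N$ independent centered variables with sub-Gaussian norms at most $b/\sqrt N$. For $x\ge0$,
$$\mathbb P(Y>x)=\bar\Phi(x)\{1+O(b^3(1+x)^3N^{-1/2})\}$$
whenever the error term is small. This follows from Theorem 2.1 of Döring, Jansen and Schubert (2022), since the $j$th cumulant is at most $Nj!(Cb/\sqrt N)^j$ in absolute value.

**(T3)** (Yurinskii; Pollard, 2002, Chapter 10.) Let $Y_j$ be independent centered vectors in $\mathbb R^K$, let $x>0$, and put $D=Kx^{-3}\sum\mathbb E|Y_j|_2^3$. Then $\sum Y_j$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3x$ with probability at most $CD(1+|\log D|/K)$.

**(T4)** (Nazarov; Chernozhukov, Chetverikov and Kato, 2017, Theorem 1.) If $\Gamma$ is centered Gaussian in $\mathbb R^K$ with all standard deviations at least $b>0$, then for $y\in\mathbb R^K$ and $x>0$,
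$$\mathbb P(\Gamma\le y+x)-\mathbb P(\Gamma\le y)\le(x/b)(\sqrt{2\log K}+2).$$

List the $N=n_1+n_2$ noise vectors as $W_1,\dots,W_N$. Put $\xi_i=c_iW_i$, where $c_i=\sqrt n/n_1$ in the first sample and $c_i=-\sqrt n/n_2$ in the second. Then
$$\sqrt n(\bar X_1-\bar X_2)=V+\sqrt n\delta,\qquad V=\sum_i\xi_i,\qquad \Sigma:=\operatorname{Cov}(V)=\frac n{n_1}\Sigma_1+\frac n{n_2}\Sigma_2 ,$$
and $\Sigma^{-1}-\Omega\to0$ in spectral norm.

*Column* $k$ consists of the $k$th coordinates of all the $W_i$. By (T1), the columns have mixing coefficients at most $N\alpha_X$. A variable $Y_k$ is *$d$-local* if it is determined by columns $k-d,\dots,k+d$. We assume $N\le p^C$, and remove this assumption at the end of A.1.

Put $\ell=\lceil\log^2p\rceil$. In case (b), let $B$ be $\Sigma^{-1}$ banded at width $\ell$, with rows scaled so that $BV$ has unit variances. In both cases put $Z=BV$.

### A.1. Lemmas

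**Lemma 1.** The $(k,l)$ entries of $\Sigma_1$, $\Sigma_2$, $\Omega$, and $\Sigma_I^{-1}$ for every interval $I$, are at most $Ce^{-c|k-l|}$ in absolute value.

Proof. For $\Sigma_1$ and $\Sigma_2$, use (T1). For the inverses we use the conjugation of Combes and Thomas (1973). Let $D=\operatorname{diag}(e^{\pm ck})$. For small $c$, the absolute row and column sums of $D\Sigma_ID^{-1}-\Sigma_I$ are at most $\epsilon_0/2$. Hence $D\Sigma_I^{-1}D^{-1}$ has spectral norm, and therefore entries, at most $2/\epsilon_0$. The same argument applies to $\Omega$. ∎

Thus $B$ has bounded absolute row sums, and so does $\hat B$ w.o.p., by Lemma 4(i) below. It follows that $\max_k|T_k|\le\log p$ w.o.p. under both hypotheses. We may therefore take
$$J(s)=\sum_kf_s(T_k),\qquad f_s(z)=\{\min(z^2,\log^2p)-1\}I(|z|>t).$$
This changes $\mu_0$ and $\sigma_0$ negligibly. By (C1) and (T2), $\mathbb P(\pm Z_k>x)\sim\bar\Phi(x)$ uniformly for $0\le x\le C\sqrt{\log p}$.

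**Lemma 2.** (i) Consider at most $p$ random vectors in $[-p^2,p^2]^K$, determined by successive intervals of columns that are at least $K\ell$ apart. Their sum can be coupled with a sum of independent copies of them so that, w.o.p., the two sums differ by at most 1 in every coordinate.

(ii) Let $|Y_k|\le L$, and let $Y_k$ be $d$-local with $d\ge\ell$. Suppose that w.o.p. the sum of $|Y_k|$ over any $3d$ consecutive indices is at most $b$. Then w.o.p.
$$\Big|\sum(Y_k-\mathbb EY_k)\Big|\le L\Big\{1+b+\Big(b\sum\mathbb E|Y_k|\Big)^{1/2}\Big\}.\tag{A.1}$$
In particular, if $d\le L$, then w.o.p., and hence also in $L^2$ norm,
$$\Big|\sum(Y_k-\mathbb EY_k)\Big|\le L\Big(1+\sum\mathbb E|Y_k|\Big)^{1/2}.\tag{A.2}$$

Proof. (i) Round all coordinates to the nearest multiple of $1/p$. Each term and each partial sum then takes at most $p^{5K}$ values. The joint law of a partial sum and the next term is therefore within $p^{10K}N\alpha_X(K\ell)$ of the product law in total variation. The sum of these errors is negligible.

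(ii) Form sums over blocks of $3d$ indices and clip them at $\pm b$. Apply (i) with $K=1$, and then Bernstein's inequality, to the odd blocks and to the even blocks. ∎

Let $J_Z(s)=\sum_k\{f_s(Z_k)-\mathbb Ef_s(Z_k)\}$ and $\Lambda(s)=\sum_k\mathbb P(|Z_k|>t)\le Cv^2$.

**Lemma 3.** (i) W.o.p., for all $s<s'$,
$$|J_Z(s)-J_Z(s')|\le L\{1+\Lambda(s)-\Lambda(s')\}^{1/2}.$$

(ii) $\operatorname{Var}J_Z(s)\sim\tilde\sigma^2(s)$ uniformly for $s\le1$ bounded away from zero.

Proof. (i) Cut $[0,\infty)$ into $O(p)$ points and open intervals, so that each open interval contains on average at most one of the $|Z_k|$. Apply (A.2) to the terms whose $|Z_k|$ lies in a given union of consecutive pieces; there are $O(p^2)$ such unions. By (A.2), each open piece also contains at most $L$ of the $|Z_k|$ w.o.p. This controls the two incomplete end pieces.

(ii) By (T2), $\sum_k\operatorname{Var}f_s(Z_k)\sim\tilde\sigma^2$. Covariances at distance greater than a suitable $L$ are negligible by (T1). The eigenvalues of $B\Sigma B^T$ are bounded below, so $c\le\operatorname{Var}(Z_k\pm Z_l)\le4-c$ for $k\ne l$. Hence
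$$\mathbb P(|Z_k|>t,|Z_l|>t)\le\sum_\pm\mathbb P(|Z_k\pm Z_l|>2t)\le Cp^{-(1+c)s}.$$
The remaining covariances thus total $O(Lv^2p^{-cs})$. ∎

*Very large samples.* Suppose that $n>p^{100}$ in case (a). Build $V'$ like $V$, but from $p^{100}$ observations per population, weighted so that $\operatorname{Cov}(V')=\Sigma$. By (T3), both vectors can be coupled with one Gaussian vector so that $|V-V'|_2\le6p^{-5}$ outside an event of probability $p^{-10}$. By Berry–Esseen and (A.2), w.o.p. no interval of length $p^{-4}$ contains more than $L$ coordinates of $B(V'+\sqrt n\delta)$. Replacing $V$ by $V'$ therefore changes $J$ uniformly by at most $L$ outside an event of probability $2p^{-10}$, and changes $\mu_0$ and $\sigma_0$ by at most $L$. Since $v\ge p^{\eta/2}$, all estimates below absorb such errors.

### A.2. Lemmas for the estimated precision matrix

This section concerns case (b). Put $\hat Z=\hat BV$ and $\Delta=n^{-1/2}\log p$, so that $\tau\Delta\le p^{-c}$. Note that $\hat Z_k$ is $\tau$-local.

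**Lemma 4.** Uniformly in $k$ and $l$:

(i) $|\hat B_{kl}-B_{kl}|\le C\Delta$ w.o.p.;

(ii) $|\hat Z_k-Z_k|\le L\sqrt{\tau/n}$ w.o.p.;

(iii) for $x\ge1$, $\mathbb P(|\hat Z_k|>x)=2\bar\Phi(x)\{1+O(Ln^{-1/2})\}$ up to a negligible term.

Proof. The idea is that, given the distant columns, $\hat Z_k$ is nearly a sum of independent variables again.

*Step 1: perturbation bounds.* Write $|\cdot|_\infty$ for the largest absolute entry, $|\cdot|_1$ for the sum of absolute entries, and $\|\cdot\|$ for the largest absolute row or column sum. Let $\mathcal D$ consist of the complex symmetric matrices $E$ with $|E|_\infty\le c_0/\tau$, for a small constant $c_0$. On $\mathcal D$ define
$$P_j(E)=\{(\Sigma+E)_{I_j}\}^{-1},\qquad u_j(E)=P_j(E)e_j,\qquad Q_j(E)=u_j(E)u_j(E)^T/u_{jj}(E),$$
and let $U(E)$ have columns $u_j(E)$. Lemma 1 and a Neumann series give $\|P_j(E)\|\le C$. Moreover,
$$P_j(E)-P_j(E')=-P_j(E')(E-E')P_j(E).\tag{A.3}$$
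Hence $|U(E)-U(E')|_\infty\le C|E-E'|_\infty$. Since $U$ is banded, comparison with $U(0)$ gives $\|U(E)\|\le C$ and $|u_{jj}(E)|\ge c$. Using (A.3) again,
$$|U(E)-U(E')|_1\le C|(E-E')U(E)|_1\le C|E-E'|_1 .$$
For weights $|w_j|\le1$ we have $\sum_jw_jQ_j=U\operatorname{diag}(w_j/u_{jj})U^T$. So this matrix, like each $P_j$, is bounded in $\|\cdot\|$ on $\mathcal D$ and is $C$-Lipschitz in $E$ for both $|\cdot|_\infty$ and $|\cdot|_1$.

If $I_j$ were $[1,j]$, then $\sum_jQ_j(0)=\Sigma^{-1}$ would be the Cholesky decomposition. By Lemma 1, the corresponding vectors $u_j$ are negligible outside $I_j$, so their restrictions solve $\Sigma_{I_j}u=e_j$ up to a negligible error. Thus $\sum_jQ_j(0)-\Sigma^{-1}$ is negligible.

From now on let $E=\hat\Sigma-\Sigma$ and $\tilde E=\sum_i\xi_i\xi_i^T-\Sigma$. W.o.p.,
$$|E|_\infty\le\Delta,\qquad|\tilde E|_\infty\le\Delta,\qquad|E-\tilde E|_\infty\le\Delta^2,\qquad|V|_\infty\le\log p.$$
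Since $\hat\Omega=\sum_jQ_j(E)$, part (i) follows.

*Step 2: linearizing in the nearby columns.* Fix $k$. Only $j\in[k,k+\tau]$ and indices in $[k-\tau,k+\tau]$ matter, and we discard the rest. Use hats for values at $E$ and no argument for values at $0$. By (A.3), $\hat u_j-u_j=-P_jE\hat u_j=-\hat P_jEu_j$. Therefore
$$\hat Q_j-Q_j=-P_jE\hat Q_j-Q_jE\hat P_j+(\hat u_{jj}^{-1}-u_{jj}^{-1})u_j\hat u_j^T .$$
Summing over $j$, we obtain w.o.p.
$$(\hat\Omega V)_k=(\Sigma^{-1}V)_k-\sum_{a,b}E_{ab}\,g_{ab}(E,V)+O(L\Delta),$$
where
$$g_{ab}(E,V)=\sum_j\big[(P_j)_{ka}\{Q_j(E)V\}_b+(Q_j)_{ka}\{P_j(E)V\}_b\big].$$
By Lemma 1, both $\max_j|(P_j)_{ka}|$ and $\sum_j|(Q_j)_{ka}|$ are at most $Ce^{-c|k-a|}$. For arguments in $\mathcal D$, Step 1 now gives $|g_{ab}|\le Ce^{-c|k-a|}|V|_\infty$ and
$$\sum_b|g_{ab}(E,V)-g_{ab}(E',V')|\le C|V|_\infty|E-E'|_1+C|V-V'|_1 .$$

Define the near set $\mathcal C=\{a:|a-k|\le\ell\}$ and the far set $\mathcal F=\{b:\ell+\log^9p<|b-k|\le\tau\}$. Let $g^*=g(\tilde E_{\mathcal F},V_{\mathcal F})$, where all entries with an index outside $\mathcal F$ are set to zero. Put $g^*=0$ if $\tilde E_{\mathcal F}\notin\mathcal D$. W.o.p.,
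$$|E-\tilde E_{\mathcal F}|_1\le L\tau\Delta\le1,\qquad|V-V_{\mathcal F}|_1\le L.$$
Each of the following changes therefore costs $O(L\Delta)$: dropping $a\notin\mathcal C$; dropping $b\notin\mathcal F$; replacing $g$ by $g^*$; replacing $E_{ab}$ by $\sum_i\xi_{ia}\xi_{ib}$; and replacing $\hat\omega_{kk}$ by $\omega=(\Sigma^{-1})_{kk}$. Thus w.o.p.
$$\hat Z_k=Z_k-R+O(L\Delta),\qquad R=\sum_i\sum_{a\in\mathcal C}\gamma_{ia}\xi_{ia},\qquad\gamma_{ia}=\omega^{-1/2}\sum_{b\in\mathcal F}g^*_{ab}\xi_{ib}.\tag{A.4}$$
The weights $\gamma_{ia}$ depend only on the far columns, and $Z_k$ only on the near ones.

*Step 3: independent parts.* Suppose first that the left far part, the near part and the right far part of each $W_i$ are independent. Condition on the far parts. W.o.p. they satisfy $|\tilde E_{\mathcal F}|_\infty\le\Delta$ and $|\xi_{ib}|\le\Delta$, and the sum of $\xi_{ib}$ over either sample is $O(\log p)$. Then
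$$|\gamma_{ia}|\le1,\qquad\sum_i\gamma_{ia}^2\le C\sum_b(g^*_{ab})^2\le L\tau,\qquad\Big|\sum_{i\text{ in one sample}}\gamma_{ia}\Big|\le L\tau .$$
The second bound shows that $R$ has conditional sub-Gaussian norm at most $L\sqrt{\tau/n}$. Within each sample, $\operatorname{Cov}(\xi_i)$ is constant with entries $O(1/n)$, so the third bound gives $\operatorname{Cov}(Z_k,R)=O(L\tau/n)$.

Thus $Z_k-R$ is conditionally a sum of independent centered terms with sub-Gaussian norms at most $L/\sqrt N$, and has variance $1+O(L\tau/n)$. Since $\tau/n\le n^{-1/2}$, (T2) gives it the tails in (iii). Also, $R$ obeys the bound in (ii).

*Step 4: removing the independence.* Let $Y$ be $R$ or $Z_k-R$. It suffices to show that, uniformly in $x$, $\mathbb E\Phi\{\sqrt n(Y-x)\}$ changes negligibly when the three parts are made independent. The two laws of $Y$ then have the same tails up to a shift of $2\Delta$ and a negligible error, and (A.4) completes the proof.

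Following Lindeberg, change one observation $W_i$ at a time. Fix the others and write $Y(w)$ for the value when $W_i=w$. W.o.p. the others give $|\tilde E|_\infty\le\Delta$ and $|V|_\infty\le\log p$ on $\mathcal C\cup\mathcal F$ at $w=0$.

As a function of $(\tilde E,V)$, $Y$ is analytic and bounded by $C\log^3p$ on $\mathcal D\times\{|V|_\infty\le2\log p\}$. For complex $w$ with $|w|_\infty\le2\log p$, the increment $(c_i^2ww^T,c_iw)$ can be multiplied by any complex number of modulus at most $c\sqrt n$ without leaving this domain. Schwarz's lemma gives $|Y(w)-Y(0)|\le Cn^{-1/2}\log^3p$. Since $|\Phi(x+\mathrm iy)|\le1+|y|e^{y^2/2}$, the function $F(w)=\Phi\{\sqrt n(Y(w)-x)\}$ is bounded by $\exp(C\log^6p)$ on this polydisc.

By Cauchy's estimates, on $|w|_\infty\le\log p$ the Taylor polynomial of $F$ of degree $\lceil\log^7p\rceil$ has negligible error. It has at most $\exp(C\log^8p)$ terms, each bounded there by $\exp(C\log^6p)$. Each term, multiplied by $I(|w|_\infty\le\log p)$, is a product of functions of the three parts. By (T1), making the parts independent changes the total expectation by at most $\exp(C\log^8p-c\log^9p)$. Finally, $|W_i|_\infty\le\log p$ w.o.p., and $0\le F\le1$ for real $w$. Summing over $i$ proves the claim. ∎

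**Lemma 5.** For $k$ in a nonrandom set, let $T_k$ be $\tau$-local with $|T_k-Z_k|\le h:=L\sqrt{\tau/n}$ w.o.p. Let $D(s)$ be the sum of $f_s(T_k)-f_s(Z_k)$ over this set. Then w.o.p. $|D(s)-\mathbb ED(s)|\le p^{-c}v$ for all $s\in\mathcal I$.

Proof. Fix $s$. W.o.p. the $k$th term is at most $L\chi_k$ in absolute value, where
$$\chi_k=I\big(\big||Z_k|-t\big|\le h\big)+hI(|Z_k|>t).$$
By (T2), $\mathbb E\chi_k\le Lhp^{-s}$. The $\chi_k$ are $\ell$-local, so by (A.2) we may apply (A.1) with $d=\tau$ and $b=L(1+\tau hp^{-s})$. This gives w.o.p.
$$|D(s)-\mathbb ED(s)|\le L\{1+v(h+\tau h^2)^{1/2}\}\le p^{-c}v .$$
The same bound holds for the left limit at $s$.

Now cut $\mathcal I$ into $O(p)$ points and open intervals of length at most $1/p$, so that each open interval contains on average at most one of the levels $T_k^2/(2\log p)$ and $Z_k^2/(2\log p)$. Across an open interval, both means and, w.o.p., $\sum f_s(Z_k)$ change by at most $L$. Since $\sum f_s(T_k)$ is monotone in $s$, the bounds at the ends extend to the interior. ∎

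### A.3. Proof of Theorem 1

Let $\mu_*=\mathbb EJ$. In case (a), $J-\mu_*=J_Z$. In case (b), Lemma 5 gives $J-\mu_*=J_Z+O(p^{-c}v)$ w.o.p., and integrating Lemma 4(iii) gives the formula for $\mu_*$. In view of Lemma 3(ii), it suffices to approximate $J_Z$ and its standard deviation.

Cut $\mathcal I$ into $O(\log p)$ intervals on which $t^2$ varies by at most 1. Subdivide these into $K\le L$ intervals $\mathcal I_a$, possibly single points, on which $\Lambda$ varies by at most $v^2(\log p)^{-A'}$. Choose $s_a\in\mathcal I_a$ and put $v_a=v(s_a)$. For $A'$ large, Lemma 3(i) shows that $J_Z(s)-J_Z(s_a)$ is $o\{v(\log p)^{-A}\}$ on $\mathcal I_a$, both w.o.p. and in $L^2$.

Let $d\le L$ be the bandwidth of $B$. Following Bernstein, split the indices alternately into long blocks of length $g\lceil\log^{A'}p\rceil$ and gaps of length $g=2d+K\ell$. By (A.2), the gaps contribute $o\{v_a(\log p)^{-A}\}$ to $J_Z(s_a)$, again w.o.p. and in $L^2$. In both steps the factor $L$ coming from (A.2) does not depend on $A'$.

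The long blocks contribute centered vectors $Y_j$ to $\{J_Z(s_a)/v_a\}_{a\le K}$. By Lemma 2(i) they may be taken independent, and by (T1) this changes the variances negligibly. They satisfy $|Y_j|_2\le Lp^{-\eta/2}$ and $\sum_j\mathbb E|Y_j|_2^2\le L$, so
$$\sum_j\mathbb E|Y_j|_2^3\le Lp^{-\eta/2}.$$
Applying (T3) with $x=p^{-\eta/12}$ produces the Gaussian vector $(\Gamma_a/v_a)_{a\le K}$. ∎

### A.4. Proof of Theorem 2

*The exponent.* Define
$$e(s,\rho)=\frac{1+s}2-\beta-(\sqrt s-\sqrt\rho)_+^2 .\tag{A.5}$$
It is negative for $s<2\beta-1$. For $s\ge2\beta-1$, put $\psi(s)=\sqrt s-\sqrt{(1+s)/2-\beta}$. Then $e<0$ if $\sqrt\rho<\psi(s)$, and $e>0$ if $\sqrt\rho>\psi(s)$ and $s>2\beta-1$.

The function $\psi$ decreases up to $s=4\beta-2$ and increases afterwards. Its minimum over $s\in[1-\theta,1]$ is therefore attained at $1-\theta$, $4\beta-2$ or $1$, and equals $\sqrt{\varrho_\theta(\beta)}$. Hence:

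- if $\rho<\varrho_\theta(\beta)$, then $e(\cdot,\rho)\le-c$ on $[1-\theta,1]$;
- if $\rho>\varrho_\theta(\beta)$, then $e(s,\rho)>0$ for some $s\in(1-\theta,1)$.

*The coupling.* Let $T^0,J^0$ and $T^1,J^1$ be computed from the same noise, without and with the signal. The matrix $\hat B$ is the same in both. Let $d\le L$ be the bandwidth of $B$, and put $m=|S|\le\sqrt p$.

The expected number of pairs of signals within distance $2d$ is $O(d)$. A given set of at most $\sqrt p$ indices contains $q$ or more signals with probability at most $1/q!$. So, with probability tending to one, there are at most $L$ such pairs, and no $2\tau+1$ consecutive indices contain more than $\log p$ signals. Condition on such a $\delta$.

Let $\mathcal N$ be the set of at most $Lm$ indices within $d$ of $S$. The shift $\zeta=\sqrt nB\delta$ vanishes outside $\mathcal N$. All but $L$ indices $k\in\mathcal N$ have exactly one signal $l$ within distance $d$. For these, positive definiteness of $\Omega$ gives
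$$\frac{\zeta_k^2}{2r\log p}=\frac{\omega_{kl}^2}{\omega_{kk}}+o(1)\le\omega_{ll}+o(1),\quad\text{with equality if }k=l.\tag{A.6}$$
We claim that w.o.p., uniformly on $\mathcal I$,
$$J^1(s)-J^0(s)=\sum_{k\in\mathcal N}\{f_s(T_k^1)-f_s(T_k^0)\}+O(p^{-c}v).\tag{A.7}$$

In case (a) there is no remainder. In case (b), Lemma 4(i) gives $T^1_k-T^0_k=\zeta_k+O(Ln^{-1/2})$ w.o.p. Lemma 5 therefore applies outside $\mathcal N$ to both $T^0$ and $T^1$, and only the difference of means remains. The two vectors differ in at most $(2\tau+1)m$ coordinates. By Lemma 4(iii), the difference of means is at most $L\tau mn^{-1/2}p^{-s}\le p^{-c}v$. This proves (A.7).

In both cases we also have $T^0_k=Z_k+o(1)$ and $T_k^1=Z_k+\zeta_k+o(1)$ w.o.p.

*Part (i).* Choose $\rho$ with $\bar\omega r<\rho<\varrho_\theta(\beta)$, and put $x_s=(t-\sqrt{2\rho\log p})_+$. By (A.6), the sum in (A.7) is w.o.p. at most
$$L\big(1+\#\{k\in\mathcal N:|Z_k|\ge x_s\}\big)$$
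in absolute value. The count is monotone in $s$, and its mean is at most $Lvp^{e(s,\rho)}\le p^{-c}v$. Markov's inequality at $O(\log p)$ equally spaced levels gives
$$\sup_{\mathcal I}|J^1-J^0|/v\le p^{-c}$$
with probability tending to one.

Thus the approximation in Theorem 1 applies to both $J^0$ and $J^1$, with the same $\mu_*$ and the same $\Gamma$. Put
$$y_a=\inf_{\mathcal I_a}(\hat\mu+G_\alpha\hat\sigma-\mu_*),\qquad x=3(\log p)^{-A}.$$
Under either hypothesis, the rejection probability lies, up to $o(1)$, between
$$\mathbb P(\Gamma_a>y_a+xv_a\text{ for some }a)\quad\text{and}\quad\mathbb P(\Gamma_a\ge y_a-xv_a\text{ for some }a).\tag{A.8}$$

In case (b), every $\Gamma_a/v_a$ has standard deviation at least 1. In case (a), (C6) and $G_\alpha\to\infty$ give $y_a/v_a\ge(\log p)^{-C_1}$, with $C_1$ independent of $A$. Take $A=C_1+2$, with $C_1=0$ in case (b). Coordinates $\Gamma_a/v_a$ with standard deviation below $(\log p)^{-C_1-1}$ then contribute negligibly to (A.8).

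Applying (T4) to the other coordinates, the two probabilities in (A.8) differ by $O(\sqrt{\log\log p}/\log p)$. So the power and the size differ by $o(1)$, which is (i).

*Part (ii).* Choose $\rho$ with $\varrho_\theta(\beta)<\rho<\underline\omega r$. Fix $s\in(1-\theta,1)$ with $e=e(s,\rho)>0$, and let $\eta<1-s$.

By (A.6), at least $m/2$ indices in $S$ have $|\zeta_k|\ge\sqrt{2\rho\log p}+1$. Count those among them with $Z_k\operatorname{sign}(\zeta_k)>x_s$. The count has mean at least $vp^e/L$, and by (A.2) it exceeds half its mean w.o.p. Each counted index has $f_s(T_k^1)\ge1$, and $f_s\ge0$.

On the other hand, $\sum_{\mathcal N}f_s(T^0_k)$ has mean at most $Lmp^{-s}\le Lv$. Also $J^0(s)-\hat\mu(s)=O_p(Lv)$, by Theorem 1 and (C6). Hence (A.7) gives $M\ge p^e/L>G_\alpha$ with probability tending to one.

*Part (iii).* The maximum of $K\le L$ standard normal variables is $O_p(\sqrt{\log\log p})$, whatever their dependence. Theorem 1 with large $A$, together with (C6), gives under $H_0$
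$$M\le\sup_{\mathcal I}\frac{|\mu_*-\hat\mu|}{\hat\sigma}+O_p(\sqrt{\log\log p}).$$
The supremum is $O(1)$ in case (a). In case (b) it is $O(1+Lp^{-\eta_p/2})$, because $vn^{-1/2}=p^{(1-\theta-s)/2}$. Under each stated condition it is $o(G_\alpha)$, and the type I error tends to zero. ∎

### A.5. Proof of Proposition 1

Here $\Sigma=I$, $Z=V$, $N=4n$ and $V_k\in n^{-1/2}\mathbb Z$. Let $t_0$ be the first lattice point above $\sqrt{\log p}$, which is the lowest threshold allowed. By Stirling's formula,
$$\pi_n:=\mathbb P(V_k=t_0)\asymp\sqrt n/p,$$
and lattice points within $L\tau$ steps of $t_0$ have mass $\pi_n\{1+O(L\tau/\sqrt n)\}$.

W.o.p. $E_{jj}=O(\Delta^2)$ and $\hat u_j=e_j-E_{I_j}e_j+O(\tau\Delta^2)$ entrywise. Therefore
$$\hat Z_k=V_k-R_k+O(L\tau^2/n),\qquad R_k=\sum_{0<|l-k|\le\tau}E_{kl}V_l=O(L\tau/\sqrt n).$$

Condition on column $k$. The vector $(\sqrt NE_{kl},V_l)_l$ is a sum of $N$ independent centered vectors of norm $O(\sqrt{\tau/n})$. Because the samples are centered, its covariance is diagonal, with entries $1+E_{kk}$ and $1$. Hence $R_k$ has conditional mean zero.

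By (T3) with $x=n^{-1/10}$, outside conditional probability $O(n^{-1/10})$ the variable $-\sqrt nR_k$ is within $n^{-1/12}$ of a variable $Y$ whose law does not depend on column $k$. This $Y$ is half a sum of $q\in[\tau,2\tau]$ products of independent standard normal variables. Its characteristic function is $(1+u^2/4)^{-q/2}$. So $Y$ is symmetric, has uniformly bounded density, and is asymptotically uniform modulo 1.

Let $t=t_0+y/\sqrt n$ with $0\le y\le1/4$. Summing over the $L\tau$ lattice points that can cross $t$, we find uniformly
$$\begin{aligned}\frac{\mathbb P(\hat Z_k>t)-\mathbb P(V_k>t)}{\pi_n}&=\sum_{j\ge0}\mathbb P(Y>j+y)-\sum_{j\ge1}\mathbb P(Y>j-y)+o(1)\\&=\tfrac12-\tfrac12\mathbb P\{\operatorname{dist}(Y,\mathbb Z)\le y\}+o(1)=\tfrac12-y+o(1).\end{aligned}\tag{A.9}$$
The lower tail behaves in the same way.

Apart from the truncation, $f_s(z)=(t^2-1)I(|z|>t)+(z^2-t^2)_+$. The second term is convex. By conditional Jensen, replacing $V_k$ by $\hat Z_k$ lowers its mean by at most $L\tau^2n^{-1}\phi(t)=o(\pi_n)$. At these thresholds, therefore,
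$$\mu_*-\mu_0\ge cpt^2\pi_n\ge c(\log p)^{1/4}\sigma_0 .$$
Theorem 1 gives $J-\mu_*=O_p(\sigma_0\sqrt{\log\log p})$ uniformly, while $G_\alpha=o\{(\log p)^{1/4}\}$. So the test rejects with probability tending to one.

Finally, by (A.9), the expected number of $|\hat Z_k|$ in $(t_0,t_0+1/(4\sqrt n)]$ is of order $\sqrt n$. By (A.1) with $b=3\tau$, w.o.p. there is at least one. Hence the maximum over the observed levels also rejects. ∎

## Reference

Bickel, P. and Levina, E. (2008). Regularized estimation of large covariance matrices. *The Annals of Statistics*, **36**, 199–227.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, **2**, 107–144.

Chen, S. X., Li, J. and Zhong, P.-S. (2014). Two-sample tests for high dimensional means with thresholding and data transformation. arXiv:1410.2848.

Chen, S. X., Li, J. and Zhong, P.-S. (2019). Two-sample and ANOVA tests for high dimensional means. *The Annals of Statistics*, **47**, 1443–1474.

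Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *The Annals of Statistics*, **42**, 1787–1818.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, **34**, 251–270.

Delaigle, A., Hall, P. and Jin, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's t-statistic. *Journal of the Royal Statistical Society: Series B*, **73**, 283–301.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics*, **32**, 962–994.

Donoho, D. and Kipnis, A. (2021). The impossibility region for detecting sparse mixtures using the higher criticism. arXiv:2103.03218.

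Döring, H., Jansen, S. and Schubert, K. (2022). The method of cumulants for the normal approximation. *Probability Surveys*, **19**, 185–270. arXiv:2102.01459.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer, New York.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics*, **38**, 1686–1732.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, **6**, 47–69.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Qiu, J. (2025). Asymptotics of higher criticism via Gaussian approximation. arXiv:2511.06789.

Zhong, P.-S., Chen, S. X. and Xu, M. (2013). Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. *The Annals of Statistics*, **41**, 2820–2851.
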